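# On the number of step tests needed for nonlinear feedback optimization from closed-loop data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady-state model fitted to closed-loop data is biased, and the bias can make feedback optimization diverge. We ask how many experiments are needed to repair this when the plant and the old controller are unknown and nonlinear, and neither the reference nor the disturbance was recorded. We assume that operating points correspond homeomorphically to values of these two signals, that the signals have positive continuous transition densities, and that the disturbance is exogenous and has memory. The reference may react to past operation.

Our main result concerns the models which reproduce the law of two consecutive steady states. Step tests can refute such models at most $m$ times in succession, where $m$ is the number of inputs. This is the same count as for a linear plant, and it is attained. Given unlimited historical data and exact tests, an optimizer can therefore be globally optimal, to any tolerance, in all but $m$ of its iterations, without convexity or smoothness. Under Lipschitz and nondegeneracy conditions, an approximate version holds for long finite records and slightly inexact tests.

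## I. Introduction

### A. Feedback optimization

A feedback optimizer steers a plant to a good steady state by combining measurements with a model of how the output responds to the input [2]. The model is the expensive part. A linear plant with $m$ inputs is determined by $m$ step tests. A plant which is only known to be Lipschitz requires on the order of $\epsilon^{-m}$ tests for accuracy $\epsilon$.

Historical data appear to offer a way out, since they are plentiful and cover many operating points. However, they were usually collected under feedback, so the input is correlated with the disturbance. Løvland, Imsland and Grimstad [1] analyzed this for square linear loops with Gaussian signals. They showed that least squares converges to a matrix-weighted average of the plant and the negative inverse controller. They also gave conditions under which the Online Approximate Gradient (OAG) method then converges or diverges. They left two questions open: what happens for nonlinear systems, and what excitation is needed if the model is updated online.

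We study both questions. The least-squares limit depends only on the distribution of a single operating point, and we show that this distribution can be entirely uninformative about a nonlinear plant. The distribution of two consecutive operating points does not always identify the plant either. What it leaves undetermined, however, costs no more experiments than a linear model would.

### B. Related work

The starting point is [1]. Classical closed-loop identification treats linear dynamics, including cases with an unknown controller [4], [5]. A recent nonlinear method uses a known controller and a measured excitation [6]. In feedback optimization, missing sensitivities are commonly obtained by persistent probing [7], [8]. Failures of well-fitting data-driven models in real-time optimization are documented in [9].

The closest methods come from nonlinear independent component analysis. Temporal dependence identifies independent scalar sources under smooth mixing and suitable nondegeneracy conditions [10]–[12]. Multidimensional sources are considered in [13], and lagged interactions in [14], [15]. From this literature we borrow the observation that independence makes log-likelihood ratios additive. Those works seek identification without experiments, which is impossible for some of our loops (Proposition 2). We keep these loops and bound the number of experiments. Our main theorem needs no derivatives, no non-Gaussianity, and no independence between the reference and disturbance processes.

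Kallus, Puli and Shalit [16] correct a confounded nonparametric estimate with a small experiment, assuming that the bias has a parametric form. Here, a comparable limitation follows from the structure of the loop. The quantity which we bound is a version of the eluder dimension [17], and its use in Proposition 1 follows standard arguments from online learning [17], [18].

### C. Contributions

The main contribution is Theorem 1. For well-posed loops with positive continuous transition densities and an exogenous disturbance with memory (Assumptions 1–3), it bounds the number of successive refutations by $m$. To our knowledge, no bound of this kind was known for nonparametric plants under unknown feedback. The proof composes the controllers of rival models, so that each refutation exhibits one more dimension of the true reference.

Theorem 2 gives the consequences for optimization. Proposition 2 shows that $m$ is optimal, and that the assumptions of memory and exogeneity cannot simply be removed. Theorem 3 and Corollary 1 treat inexact information under additional regularity. The results count experiments, and we make no claim about computational cost.

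### D. Notation

Norms are Euclidean. The symbols $\partial f$ and $\nabla f$ stand for Jacobian and gradient. An operating point is a pair $z=(u,y)$, and a point called $a$ has components $(u_a,y_a)$. Historical samples are indexed by $t$ and online iterations by $n$.

## II. Convergence of feedback optimization

### A. General setup

We consider the problem

$$\min_{u\in\mathcal U}\ \phi(u,y)\quad\text{s.t.}\quad y=\pi(u,w),\tag{1}$$

with input $u\in\mathcal U\subseteq\mathbb R^m$, output $y\in\mathbb R^p$ and unmeasured disturbance $w\in\mathcal W\subseteq\mathbb R^p$. The operating points range over a known set $\mathcal Z\subseteq\mathcal U\times\mathbb R^p$.

A *model* is a map $\hat\pi:\mathcal U\times\hat{\mathcal W}\to\mathbb R^p$ for which $(u,w)\mapsto(u,\hat\pi(u,w))$ is a bijection onto $\mathcal Z$. A model thus explains each $z\in\mathcal Z$ by exactly one disturbance value, denoted $\hat\omega(z)$. The true plant is assumed to be a model, with disturbance map $\omega$. Every additive plant $y=f(u)+w$ with $w\in\mathbb R^p$ qualifies, and so do plants whose sensitivity depends on $w$.

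### B. Step tests and refutations

Suppose that the plant rests at $a$, the input is moved to $u_b$, and the plant settles at $b$. The prediction error of a model is

$$e_{\hat\pi}(a,b)=\|\hat\pi(u_b,\hat\omega(a))-y_b\|.$$

We call $(a,b)$ a *step test* if the disturbance was constant during the move, that is, if $\omega(a)=\omega(b)$. A model *passes* the test if its error is zero, which is equivalent to $\hat\omega(a)=\hat\omega(b)$. Otherwise it *fails*.

The *refutation number* $d(\mathcal M)$ of a set of models is the supremum of all $k$ for which there are step tests $(a_i,b_i)$ and models $\pi_i\in\mathcal M$, $i=1,\dots,k$, such that

$$\pi_i\ \text{passes tests } 1,\dots,i-1\ \text{and fails test } i.\tag{2}$$

Different tests may take place under different disturbances. For linear models $y=\Pi u+w$ on $\mathbb R^m$, the refutation number is $m$. For continuous additive models it is infinite.

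### C. Refutations and convergence

At iteration $n$, an optimizer observes $a_n$, applies $u_n$ and observes $b_n=(u_n,y_n)$, where $(a_n,b_n)$ is a step test. Let $\mathcal M_n$ consist of the models in $\mathcal M$ which have passed all earlier steps. We consider two methods.

The *optimistic method* faces arbitrary nonempty feasible sets $\mathcal U_n\subseteq\mathcal U$ and arbitrary costs $\phi_n$ which are bounded below. The disturbance may change freely between iterations. Given a tolerance $\eta_n>0$, the method chooses $(\hat\pi,u_n)\in\mathcal M_n\times\mathcal U_n$ so that the predicted cost $\phi_n(u_n,\hat\pi(u_n,\hat\omega(a_n)))$ is within $\eta_n$ of its infimum over this set.

*Adaptive OAG* is a version of OAG [3] for a fixed disturbance and a fixed cost $\phi(y)$, so that $a_{n+1}=b_n$. From the current point $a=(u,y)$, it applies

$$u^+=u-\tau\,\partial_u\hat\pi(u,\hat\omega(a))^T\nabla\phi(y),\tag{3}$$

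where $\tau\in[0,1]$ minimizes the cost predicted by $\hat\pi$. The model is kept until it fails. It is then replaced by any model in $\mathcal M$ which has passed all steps so far. No probing signal is added.

**Proposition 1 (Few refutations suffice).** *Let $\pi\in\mathcal M$ and $d=d(\mathcal M)<\infty$.*

*(a) For a fixed disturbance $w$, at most $d$ adaptively chosen step tests determine $\pi(\cdot,w)$ on all of $\mathcal U$.*

*(b) In all but at most $d$ iterations, the optimistic method satisfies*

$$\phi_n(b_n)\le\inf_{u\in\mathcal U_n}\phi_n\big(u,\pi(u,\omega(a_n))\big)+\eta_n.\tag{4}$$

*(c) Let $p=m$ and $\mathcal U=\mathbb R^m$. Suppose that $\hat\pi(\cdot,w)$ is a $C^1$ diffeomorphism of $\mathbb R^m$ for all $\hat\pi\in\mathcal M$ and all $w$, and that $\phi$ is $C^1$, strictly convex and radially unbounded. Then adaptive OAG replaces its model at most $d$ times, and $y_n\to\arg\min\phi$.*

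*Proof.* (a) As long as two surviving models predict different outputs for some input, test that input. At least one of them fails, so the tests form a sequence as in (2). After at most $d$ tests all survivors agree, and $\pi$ is among them.

(b) The iterations in which the chosen model fails form a sequence as in (2). In every other iteration the actual cost equals the predicted cost. This gives (4), since $\pi\in\mathcal M_n$.

(c) The replacements are counted as in (b). After the last one, $\hat\omega(a_n)$ has a constant value $\hat w$, and $y_n=\hat\pi(u_n,\hat w)$. Hence (3) is gradient descent with line search on $V=\phi\circ\hat\pi(\cdot,\hat w)$.

The function $V$ is $C^1$ and has compact sublevel sets. Its only critical point is the preimage of $\arg\min\phi$. Near any other point, one iteration lowers $V$ by a fixed positive amount. Since $V(u_n)$ is nonincreasing and bounded below, no other point is a limit point. The claim follows. ∎

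It remains to find out how large the refutation number is for the models which fit a closed-loop record.

## III. Steady-state closed-loop identification

### A. System, controller and disturbances

The historical steady states solve

$$y_t=\pi(u_t,w_t),\qquad \rho(u_t,y_t)=r_t.\tag{5}$$

The map $\rho:\mathcal Z\to\mathcal R$ describes the old controller in implicit form, and $r_t\in\mathcal R\subseteq\mathbb R^m$ is its reference. The sets $\mathcal R$ and $\mathcal W$ are convex with nonempty interior. A *loop* consists of a model, such a controller, and a stationary process $(r_t,w_t)$.

**Example 1 (Controllers).** The linear controller $u=K(r-y)$ of [1] has $\rho(u,y)=y+K^{-1}u$. Integral action gives $\rho(u,y)=y$. Nonlinear feedback $u=r+\kappa(y)$ gives $\rho(u,y)=u-\kappa(y)$, where $\kappa$ need not be differentiable or square.

**Assumption 1 (Well-posedness).** For each $(r,w)$, the equations (5) have a unique solution $z=\Phi(r,w)$. The map $\Phi:\mathcal R\times\mathcal W\to\mathcal Z$ is a homeomorphism.

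Its inverse is then $(\rho,\omega)$.

**Assumption 2 (Exogeneity).** The law of $(r_t,w_t)$ has full support. Given $(r_t,w_t)=(r,w)$, the pair $(r_{t+1},w_{t+1})$ has density

$$\alpha(r'\mid r,w)\;q(w'\mid w),\tag{6}$$

where $\alpha$ and $q$ are positive, jointly continuous conditional densities.

**Assumption 3 (Memory).** If $w\ne\bar w$, then $q(\cdot\mid w)\ne q(\cdot\mid\bar w)$.

A loop which satisfies Assumptions 1–3 is called *admissible*.

The form (6) says that $w_{t+1}$ is independent of $(r_t,r_{t+1})$ given $w_t$. This holds when the two processes are independent, whether or not they are Markov. It also holds when $w_t$ is an exogenous Markov process and $r_{t+1}$ is chosen from the history up to time $t$ and independent noise, for instance by an operator or an earlier optimizer.

Positivity of $\alpha$ requires some randomness in the reference. That randomness may be weak, white and unmeasured. For a stationary Gaussian disturbance, Assumption 3 says that the lag-one covariance is nonsingular.

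### B. Timescale separation

As in [1], the plant and controller settle much faster than the signals vary. This justifies (5), and it lets us treat the disturbance as constant during a step test. The record is sampled slowly enough for the loop to settle, but fast enough for the disturbance to retain some memory.

### C. Dataset

The dataset is the ordered record $\mathcal D_T=(z_1,\dots,z_T)$. Nothing is known about $\pi$, $\rho$, $\alpha$ or $q$ beyond admissibility. An ergodic record determines the law of $(z_t,z_{t+1})$ as $T\to\infty$, and until Section IV-B we take this law as given.

An admissible loop on $\mathcal Z$ is *compatible* if it produces the same law. It may have its own plant, controller and signal distributions. We write $\mathcal M_\infty$ for the set of plants of compatible loops.

### D. Model refutation

Let $Q_z$ be the law of $z_{t+1}$ given $z_t=z$, as defined by (6). For $a,b\in\mathcal Z$, put

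$$\ell_{ab}=\log\frac{dQ_b}{dQ_a}.$$

**Lemma 1 (Likelihood ratios).** *In every admissible loop, $\ell_{ab}$ has the continuous version*

$$\ell_{ab}(\Phi(r,w))=A_{ab}(r)+B_{ab}(w),\tag{7}$$

*where*

$$A_{ab}(r)=\log\frac{\alpha(r\mid\Phi^{-1}(b))}{\alpha(r\mid\Phi^{-1}(a))},\qquad B_{ab}(w)=\log\frac{q(w\mid\omega(b))}{q(w\mid\omega(a))}.$$

*If the loop's plant passes $(a,b)$, then $B_{ab}=0$. Otherwise $B_{ab}$ is nonconstant. All compatible loops give the same function $\ell_{ab}$ on $\mathcal Z$.*

*Proof.* Formula (7) follows from (6), because Radon–Nikodym derivatives are preserved by the homeomorphism $\Phi$. If $\omega(a)=\omega(b)$, then $B_{ab}=0$. Conversely, if $B_{ab}$ is constant, two probability densities are proportional and hence equal. Assumption 3 then gives $\omega(a)=\omega(b)$.

By Scheffé's lemma, $z\mapsto Q_z$ is continuous in total variation. The kernels of two compatible loops agree almost everywhere for a law with full support, so they agree everywhere. Their versions of $\ell_{ab}$ are continuous and agree $Q_a$-almost everywhere. Since $Q_a$ has full support, they coincide. ∎

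A step test therefore supplies a known function on all of $\mathcal Z$ which depends only on the unmeasured reference. A rival loop passes the test exactly when that function also depends only on the rival's reference.

We will use the Poincaré–Miranda theorem [19]. It states that a continuous map $f$ from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, the component $f_j$ is nonpositive on the lower $j$th face and nonnegative on the upper one.

**Theorem 1 (Model refutation).** *If the record is generated by an admissible loop with $m$ inputs, then*

$$d(\mathcal M_\infty)\le m.$$

*Proof.* Take $k$ step tests and $k$ compatible loops satisfying (2). Give the objects of the $i$th loop the index $i$, and write $\ell_j=\ell_{a_jb_j}$. Lemma 1 gives three facts.

1. For $j<i$, the function $\ell_j(\Phi_i(r,w))$ does not depend on $w$.
2. We have $\ell_i(\Phi_i(r,w))=A_i(r)+B_i(w)$, where $A_i$ and $B_i$ are continuous and $B_i$ is nonconstant.
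3. The true plant passes every test. Hence $(\ell_1,\dots,\ell_k)=L\circ\rho$ for a continuous map $L:\mathcal R\to\mathbb R^k$.

*Step 1: a triangular map.* For each $i$, choose a segment $\gamma_i:[0,1]\to\mathcal W_i$ such that $\beta_i=B_i\circ\gamma_i$ satisfies $\beta_i(0)<\beta_i(1)$. Fix $x_0\in\mathcal Z$. For $\theta\in[0,1]^k$, define

$$x_i=\Phi_i\big(\rho_i(x_{i-1}),\gamma_i(\theta_i)\big),\qquad i=1,\dots,k.\tag{8}$$

The $i$th move keeps the reference of loop $i$ fixed and changes its disturbance. The point $x_i$ is a continuous function of $\theta_1,\dots,\theta_i$.

By fact 1, the $i$th move preserves $\ell_j$ for all $j<i$. Together with fact 2, this gives

$$\ell_j(x_k)=\ell_j(x_j)=c_j(\theta_1,\dots,\theta_{j-1})+\beta_j(\theta_j),$$

where $c_j=A_j(\rho_j(x_{j-1}))$ is continuous. Put $R(\theta)=\rho(x_k)\in\mathbb R^m$. By fact 3,

$$L_j(R(\theta))=c_j(\theta_1,\dots,\theta_{j-1})+\beta_j(\theta_j).\tag{9}$$

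*Step 2: a box on which the last term dominates.* Subdividing $[0,1]$ shows that $\beta_j$ has a positive increment over arbitrarily short intervals. We choose intervals $I_j=[s_j,s_j']$ in the order $j=k,\dots,1$, with

$$g_j:=\beta_j(s_j')-\beta_j(s_j)>0.$$

Once $I_j$ is chosen, uniform continuity gives $h_j>0$ such that $c_j$ varies by at most $g_j/8$ on every box with sides at most $h_j$. We require all the intervals $I_1,\dots,I_{j-1}$ to be shorter than $h_j$.

Let $I=I_1\times\dots\times I_k$, and set

$$v_j=c_j(s_1,\dots,s_{j-1})+\tfrac12\big(\beta_j(s_j)+\beta_j(s_j')\big).$$

By (9), $L_j\circ R\le v_j-3g_j/8$ on the lower $j$th face of $I$, and $L_j\circ R\ge v_j+3g_j/8$ on the upper one.

*Step 3: dimension.* The set $R(I)\subset\mathbb R^m$ is compact. By the Weierstrass theorem, there is a polynomial map $\tilde L:\mathbb R^m\to\mathbb R^k$ with $|\tilde L_j-L_j|\le g_j/8$ on $R(I)$ for all $j$.

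For any $\xi\in\mathbb R^k$ with $|\xi_j-v_j|\le g_j/4$ for all $j$, the Poincaré–Miranda theorem applies to $\tilde L\circ R-\xi$ on $I$. Hence $\tilde L(\mathbb R^m)$ contains a box of positive volume. If $k>m$, a polynomial image of $\mathbb R^m$ has measure zero in $\mathbb R^k$. Therefore $k\le m$. ∎

The moves (8) are only a device of the proof, and are never applied to the plant.

## IV. Convergence conditions

### A. Unlimited data

**Theorem 2 (Optimizer convergence).** *Suppose that the historical loop is admissible and that the law of $(z_t,z_{t+1})$ is known.*

*(a) At any fixed disturbance, at most $m$ adaptively chosen step tests determine the entire input-output map.*

*(b) The optimistic method with $\mathcal M=\mathcal M_\infty$ satisfies the global optimality bound (4) in all but at most $m$ iterations. This count is a total over all changes of cost, feasible set and disturbance.*

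*(c) Suppose that the true plant and the cost satisfy the conditions of Proposition 1(c). Run adaptive OAG on the models in $\mathcal M_\infty$ which also satisfy them. Then the model is replaced at most $m$ times, and the output converges to the optimum from every initial input.*

*Proof.* The refutation number cannot increase on passing to a subset. Combine Theorem 1 with Proposition 1. ∎

In contrast to the convergence condition for least squares in [1], no inequality involving the signal-to-noise ratio or the loop gain appears. Part (c) also addresses the excitation question. When updates respect the historical record, the optimizer's own moves suffice.

The next result marks the limits of Theorems 1 and 2.

**Proposition 2 (Converse).**

*(a) For all $m,p\ge1$, there is a record law which is produced by an admissible linear Gaussian loop with plant $y=Gu+w$ for every $G\in\mathbb R^{p\times m}$. For this law, $d(\mathcal M_\infty)=m$. There is a quadratic cost such that every deterministic optimizer, on one of these plants, is suboptimal by at least $1/2$ in each of its first $m$ iterations.*

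*(b) Let $m=p=1$. For every continuous $f$, there is an admissible loop with plant $y=f(u)+w$ in which $z_t\sim\mathcal N(0,I)$. If Assumption 3 is dropped, the $z_t$ can also be made independent, and the refutation number is then infinite.*

*(c) Suppose that (6) is replaced by an arbitrary positive continuous transition density with $w'$-marginal $q(w'\mid w)$. Then, already for $m=p=1$, there are records with arbitrarily large refutation number.*

The proofs are in the Appendix. Part (b) shows that the order of the samples is essential. Part (c) shows that an autonomous disturbance is not enough. It matters that the instantaneous reaction to the disturbance passes through a fixed feedback law.

For Gaussian innovations, the reconstruction has a closed form.

**Example 2 (An explicit sensitivity).** Let $\mathcal U=\mathcal R=\mathbb R^m$, $\mathcal W=\mathbb R^p$ and $\mathcal Z=\mathbb R^{m+p}$. Suppose that

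$$(r_{t+1},w_{t+1})=F(r_t,w_t)+\nu_t,\qquad F(r,w)=\big(F_r(r,w),F_w(w)\big),$$

where $\nu_t\sim\mathcal N(0,\Sigma)$ is independent of $(r_t,w_t)$ and $\Sigma\succ0$ is block diagonal. Let $\pi$ be $C^1$, let $F$ and $\Phi$ be $C^1$ with invertible Jacobians, and let $F_w$ be injective.

Fix $o\in\mathcal Z$ and define $s(z)=(\nabla\ell_{oz})(o)$. This function is determined by the record. The Gaussian density gives

$$s(z)=H\big[F(\Phi^{-1}(z))-F(\Phi^{-1}(o))\big],\qquad H=\partial\Phi^{-1}(o)^T\,\Sigma^{-1}.$$

Recovery up to a linear map in this way is familiar from exponential family models [20]. It follows that $\omega(a)=\omega(b)$ if and only if $s(b)-s(a)$ lies in the $m$-dimensional subspace $\mathcal V=H(\mathbb R^m\times\{0\})$. In the coordinates $s$, the plant is linear.

Differentiating with respect to $u$ at fixed $w$ shows that the columns of $\partial s(z)\begin{bmatrix}I\\ \partial_u\pi\end{bmatrix}$ form a basis of $\mathcal V$. Now make $m$ sufficiently small steps along the input axes at one operating point, and collect the increments $s(b_i)-s(a_i)$ as the columns of a matrix $D$. These also form a basis of $\mathcal V$. Hence, at every $z=(u,y)$,

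$$\partial_u\pi(u,\omega(z))=YU^{-1},\qquad\text{where}\quad\begin{bmatrix}U\\Y\end{bmatrix}=\partial s(z)^{-1}D.\tag{10}$$

With (10), OAG uses the exact gradient at all inputs and disturbances, however far they lie from the tests.

### B. Finite data and inexact tests

We now take $\mathcal U=\mathcal R=\mathbb R^m$, $\mathcal W=\mathbb R^p$ and $\mathcal Z=\mathbb R^{m+p}$ for all loops. Fix a compact box $\mathcal Z_0$ with nonempty interior in which the online measurements lie. Fix also a closed unit ball $\mathcal B\subset\mathcal Z$ with center $x_0$.

For $\lambda\ge1$, we call an admissible loop *$\lambda$-regular* if the following hold for all $a,b\in\mathcal Z_0$.

- The maps $\Phi$ and $\Phi^{-1}$ are $\lambda$-Lipschitz, and $\ell_{ab}$ is $\lambda$-Lipschitz on $\mathcal B$.
- The function $B_{ab}$ is $C^1$, and the prediction error $e$ of the loop's plant satisfies

$$\lambda^{-1}e(a,b)\le\|\nabla B_{ab}(\omega(x))\|\le\lambda\,e(a,b)\qquad\text{for all }x\in\mathcal B.\tag{11}$$

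Condition (11) is a quantitative form of Assumption 3. In Example 2, $B_{ab}$ is affine, and its gradient is a fixed invertible matrix times $F_w(\omega(b))-F_w(\omega(a))$. That loop is therefore $\lambda$-regular for some $\lambda$ if $\Phi$, $F_w$ and the maps $\pi(u,\cdot)$ are uniformly bi-Lipschitz.

A loop is *$\delta$-compatible* if its $\ell_{ab}(x)$ is within $\delta$ of the true value for all $a,b\in\mathcal Z_0$ and $x\in\mathcal B$. A *$\delta$-test* is a pair $a,b\in\mathcal Z_0$ with $e_\pi(a,b)\le\delta$. This allows for measurement error and for drift of the disturbance during the step.

**Theorem 3 (Robust refutation).** *Let $0<\epsilon\le1$, and let the true loop be $\lambda$-regular. Consider $k$ $\delta$-tests and $k$ loops which are $\lambda$-regular and $\delta$-compatible. Suppose that the $i$th loop has prediction error at most $\delta$ on tests $1,\dots,i-1$, and error above $\epsilon$ on test $i$.*

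*(a) If $\displaystyle\delta\le\Big(\frac{\epsilon}{20(m+1)\lambda^5}\Big)^{m+1}$, then $k\le m$.*

*(b) Let $N=m\lceil2\log_2(10m\lambda^5/\epsilon)\rceil$. If $\displaystyle\delta\le\frac{\epsilon}{32N^2\lambda^4}$, then $k<N$.*

*Proof.* We first show that for every integer $J\ge2$,

$$\delta\le\frac{\epsilon}{16k^2\lambda^4J}\quad\Longrightarrow\quad J^k\le\Big(\frac{5k\lambda^5J}{\epsilon}\Big)^m.\tag{12}$$

Let $\ell_j$ be the true log-likelihood ratio of test $j$, and let $B_i$ be the function $B_{a_ib_i}$ of loop $i$. Put $h=1/(k\lambda^3)$.

*Step 1: the moves.* For each $\sigma\in\{0,\dots,J-1\}^k$, we construct points $x_1,\dots,x_{k+1}$, starting from $x_0$. For $i\le k$, choose a unit-speed gradient ascent curve $\gamma$ of $B_i$ which starts at $\omega_i(x_{i-1})$ and has length $h$. The choice is to depend only on $\sigma_1,\dots,\sigma_{i-1}$. Set

$$x_i=\Phi_i\big(\rho_i(x_{i-1}),\gamma(\sigma_ih/J)\big).$$

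Changing the disturbance by at most $h$ moves the operating point by at most $\lambda h$. By induction, all points reachable in this way lie within $k\lambda h=\lambda^{-2}$ of $x_0$, and hence in $\mathcal B$. There, (11) gives $\|\nabla B_i\|>\epsilon/\lambda$, so the curve exists by Peano's theorem.

The last move uses the true loop:

$$r_\sigma=\rho(x_k),\qquad x_{k+1}=\Phi\big(r_\sigma,\omega(x_0)\big).$$

We have $\|\Phi^{-1}(x_k)-\Phi^{-1}(x_0)\|\le1/\lambda$. This move therefore follows a disturbance segment of length at most $1/\lambda$, whose image stays in $\mathcal B$. Moreover, $\|r_\sigma-\rho(x_0)\|\le1/\lambda$.

*Step 2: separation.* For $j<i\le k$, the $i$th move changes $\ell_j$ by at most $\lambda\delta h+2\delta\le3\delta$. This follows from (7) and (11) for loop $i$, together with $\delta$-compatibility. The last move changes $\ell_j$ by at most $\delta$, by (7) and (11) for the true loop.

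Let $\sigma\ne\sigma'$ first differ at index $j$. Their $j$th points lie on the same ascent curve, at least $h/J$ apart in arc length. The values of $B_j$ at these points differ by at least $\epsilon h/(\lambda J)$, so the values of $\ell_j$ differ by at least that amount less $2\delta$. Each sequence has at most $k$ further moves. Under the hypothesis of (12), the values of $\ell_j$ at the two final points thus differ by at least

$$\frac{\epsilon}{k\lambda^4J}-2\delta-6k\delta\ \ge\ \frac{\epsilon}{2k\lambda^4J}.$$

*Step 3: counting.* On the ball of radius $1/\lambda$ about $\rho(x_0)$, the map $r\mapsto\ell_j(\Phi(r,\omega(x_0)))$ is $\lambda^2$-Lipschitz. The $J^k$ points $r_\sigma$ lie in this ball, so they are pairwise at least $\epsilon/(2k\lambda^6J)$ apart. Comparing volumes gives $J^k\le(1+4k\lambda^5J/\epsilon)^m$, which proves (12).

For (a), suppose that $k>m$, and keep only the first $m+1$ tests. Put $X=(5(m+1)\lambda^5/\epsilon)^m$ and $J=\lfloor X\rfloor+1\le2X$. Since $20\cdot4^m\ge32(m+1)$, the assumed bound on $\delta$ implies the hypothesis of (12). Its conclusion reads $J\le X$, a contradiction.

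For (b), suppose that $k\ge N$. Keep the first $N$ tests and take $J=2$. With $X=10m\lambda^5/\epsilon$ and $l=N/m$, (12) gives $2^l\le lX$. However, $2^{l/2}\ge X$, and $2^{l/2}>l$ because $l\ge7$. This is again a contradiction. ∎

Part (a) keeps the count at $m$. Part (b) accepts a logarithmic factor, and in return needs a data accuracy which is nearly linear in $\epsilon$.

This accuracy can be reached by counting transitions. Partition $\mathcal Z_0$ and $\mathcal B$ into finitely many Borel cells with nonempty interior, and write $[z]$ for the cell of $z$ in the relevant partition. With $\hat P_T$ denoting empirical frequencies in $\mathcal D_T$, define

$$\hat\ell_{ab}(x)=\log\frac{\hat P_T\big(z_{t+1}\in[x]\mid z_t\in[b]\big)}{\hat P_T\big(z_{t+1}\in[x]\mid z_t\in[a]\big)}.$$

Let $\mathcal M^T$ contain the plants of the $\lambda$-regular loops whose log-likelihood ratios are within $\delta/2$ of $\hat\ell$ on $\mathcal Z_0^2\times\mathcal B$.

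**Corollary 1 (Finite records).** *Let the true loop be ergodic and $\lambda$-regular, let $\delta>0$ satisfy Theorem 3(a), and let the partitions be sufficiently fine. Almost surely, the following holds for all large $T$.*

*Run the optimistic method on $\mathcal M^T$, discarding a model when its error on a step exceeds $\delta$. If all steps are $\delta$-tests and the costs are $L_\phi$-Lipschitz in $y$, then (4) holds with $\eta_n+L_\phi\epsilon$ in place of $\eta_n$ in all but at most $m$ iterations. If $\delta$ satisfies Theorem 3(b) instead, there are fewer than $N$ exceptions.*

*Proof.* The function $(a,b,x)\mapsto\ell_{ab}(x)$ is uniformly continuous on $\mathcal Z_0^2\times\mathcal B$. Choose the partitions so that it varies by at most $\delta/4$ on each product of cells. For all $a'\in[a]$ and $b'\in[b]$, the ratio $Q_{b'}([x])/Q_{a'}([x])$ then lies within a factor $\exp(\delta/4)$ of $\exp\ell_{ab}(x)$. This remains true when the numerator and denominator are averaged over their cells.

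All the finitely many transition probabilities involved are positive. The ergodic theorem therefore gives $|\hat\ell-\ell|\le\delta/2$ for all large $T$, almost surely. For such $T$, the true plant belongs to $\mathcal M^T$ and is never discarded, and every member comes from a $\delta$-compatible loop.

Theorem 3 bounds the number of iterations in which the chosen model errs by more than $\epsilon$. In the other iterations, the cost exceeds its prediction by at most $L_\phi\epsilon$, and we conclude as in Proposition 1(b). ∎

## V. Concluding remarks

For well-posed loops with a random reference and an exogenous disturbance with memory, an unlimited closed-loop record reduces the experimental cost of a nonlinear plant to that of a linear one. The record may leave the sensitivity completely undetermined, as in Proposition 2(a). Even then, at most $m$ step tests can be informative, because each of them exposes another dimension of the reference. Fitting $y_t$ to $u_t$ discards the temporal information on which this rests.

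Three limitations remain. The disturbance must be recoverable from the operating point once the plant is known, which excludes additional hidden disturbance dimensions. The transition counts in Corollary 1 suffer from the curse of dimensionality, so that cost is moved from the experiments to the length of the record. Finally, outside settings such as Example 2, we have not given an efficient search over compatible models.

## Appendix

### A. Proof of Proposition 2(a)

Let $z_{t+1}=\tfrac12z_t+\nu_t$ be stationary, with independent innovations $\nu_t\sim\mathcal N(0,I_{m+p})$. For any $G$, define

$$r=u+G^Ty,\qquad w=y-Gu.$$

The matrices $[\,I\ \ G^T]$ and $[-G\ \ I\,]$ have full row rank and orthogonal row spaces. The change of variables is therefore invertible, and $r_t$ and $w_t$ are independent Gaussian autoregressions with coefficient $1/2$. This is an admissible loop with plant $G$.

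Let $v\in\mathbb R^p$ be a unit vector. Let test $i$ be a unit step in the $i$th input, and let model $i$ be the true matrix with $v$ added to its $i$th column. This gives (2) with $k=m$, and Theorem 1 gives equality.

Now take $w=0$, the starting point $(0,0)$ and the cost $\|u\|^2+(v^Ty-1)^2$. Let $u_1,\dots,u_m$ be the inputs which the optimizer chooses when it observes only zero outputs. Choose a unit vector $g$ orthogonal to $u_1,\dots,u_{m-1}$, with its sign such that $g^Tu_m\le0$.

On the plant $G=vg^T$, the optimizer chooses these same inputs, and each costs at least $1$. The input $g/2$ costs $1/2$. ∎

### B. Proof of Proposition 2(b)

We use the conditional quantile construction of Darmois; see [21]. Let $(u,y)\sim\mathcal N(0,I)$ and $w=y-f(u)$. With $\varphi$ the standard normal density, $(u,w)$ has density $\varphi(u)\varphi(w+f(u))$.

By dominated convergence, $w$ has a positive continuous density, and the conditional distribution function $C(u\mid w)$ is jointly continuous. It is also strictly increasing in $u$. Let $r$ be the standard normal quantile of $C(u\mid w)$. Then $r\sim\mathcal N(0,1)$ is independent of $w$. The map $(u,y)\mapsto(r,w)$ is a continuous bijection of $\mathbb R^2$, and hence a homeomorphism by invariance of domain.

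Drive this loop with independent standard normal references and with $w_t=\psi(\xi_t)$. Here $\xi_t$ is an independent Gaussian autoregression with unit variance and coefficient $c$, and $\psi$ is the increasing $C^1$ diffeomorphism which gives $w_t$ the required law. Then $z_t\sim\mathcal N(0,I)$.

For $c=1/2$, the loop is admissible. For $c=0$, only Assumption 3 fails, and the record is an independent sequence whose law is the same for all $f$. ∎

### C. Proof of Proposition 2(c)

Fix $k$. For $i=1,\dots,k$, let $g_i$ be continuous, equal to $1$ on $[4i,4i+1]$ and supported in $[4i-1,4i+2]$. For $S\subseteq\{1,\dots,k\}$, consider the additive plant with disturbance map

$$\omega_S(u,y)=y-\sum_{i\in S}g_i(u),$$

and take $\rho(u,y)=u$. We construct one record which fits all these plants.

Let $\chi$ be a continuous probability density supported in $[0,1]$. Let $H\ne0$ be continuous with compact support, and put $\Delta(y)=H(y+1)-H(y)$, which is not identically zero. Define

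$$\begin{aligned}
f_0(z)&=\tanh y, & h_0(z)&=\chi(u)\Delta(y),\\
f_i(z)&=\tanh(y-g_i(u))-\tanh y,\quad & h_i(z)&=[\chi(u-4i)-\chi(u)]H(y).
\end{aligned}$$

With $\mu$ the standard normal density on $\mathbb R^2$, set

$$P(z'\mid z)=\mu(z')+c\sum_{i=0}^k\big(f_i(z)-\mathbb E_\mu f_i\big)h_i(z').$$

Each $h_i$ has compact support and integral zero, and each $f_i$ is bounded. For small $c>0$, $P$ is therefore a positive continuous transition density with stationary density $\mu$.

Under $\omega_S$, the signed density $h_i$ is pushed forward to $\Delta$ if $i=0$ or $i\in S$, and to zero otherwise. Since the $g_i$ have disjoint supports, $f_0+\sum_{i\in S}f_i=\tanh\omega_S$. Given $z_t=z$, the variable $\omega_S(z_{t+1})$ thus has density

$$\mu_S(w')+c\,\big(\tanh\omega_S(z)-\mathbb E_\mu\tanh\omega_S\big)\,\Delta(w'),$$

where $\mu_S$ is the density of $\omega_S$ under $\mu$. This depends on $z$ only through $\omega_S(z)$, and it does so injectively. Every $S$ therefore satisfies Assumptions 1 and 3 and the weakened Assumption 2.

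Let the true plant be $S=\emptyset$, let test $i$ go from $(0,0)$ to $(4i,0)$, and let model $i$ be $S=\{i\}$. This gives a sequence (2) of length $k$. ∎
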